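\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\Reg}{\mathcal{R}^{\mathrm{adapt}}}

\title{A Short Proof of the Impossibility of Learning to Cooperate\\ with Open-Ended Partners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partner who eventually forgives every mistake might seem easy to learn to cooperate with. Loftin and Oliehoek showed that, on the contrary, every learning algorithm suffers constant adaptive regret against some such partner in a repeated coordination game. Their proof builds one partner for learners that stop exploring, builds another for learners that never stop, and balances the two bounds. We give a proof with one partner and no cases, using the pigeonhole principle and a single union bound. It applies to the same game and experts, and more than doubles the lower bound. We also observe that no computable learner avoids regret against all computable open-ended partners, which answers a question from their paper.
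\end{abstract}

\section{Introduction}

When two agents interact repeatedly, the experiments that one of them performs can change the behavior of the other. Suppose that Alice is learning to work with Bob, whose strategy she does not know. If Bob can hold a single mistake against her forever, she clearly has no guarantee of success. \citet{LO} proved that she has none even if Bob is \emph{open-ended}, meaning that no finite history affects the long-run payoff of any of the expert strategies with which she is compared.

This paper gives a short, self-contained proof of their theorem. The idea is to have Bob reward just one action $e$, the one on which Alice is least likely to settle when he plays at random. With probability at least $1-1/N$, where $N$ is the number of actions, each of her runs of $e$ then comes to an end. Bob sets deadlines so late that she is unlikely to pass any of them in a run that ends, and he cooperates only during a run that has passed its deadline. Committing to $e$ would always pay off, but Alice will probably see nothing except random play.

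Sections~\ref{sec:prelim} and~\ref{sec:related} cover notation and earlier work, and Section~\ref{sec:regret} states the theorem. The entire proof is in Sections~\ref{sec:deadline} and~\ref{sec:proof}. The rest of Section~\ref{sec:results} records by-products of the construction.

\section{Preliminaries}\label{sec:prelim}

We use the model of \citet{LO}. In each stage $n=1,2,\ldots$, Alice and Bob simultaneously choose actions $a_n,b_n\in\{1,\ldots,N\}$, and Alice earns $G(a_n,b_n)\in[0,1]$. The history $h_n$ lists the action pairs of the first $n$ stages, with $h_0$ empty. A \emph{strategy} assigns a distribution over actions to every finite history, and the two players draw their actions independently given the history. Strategies $\pi$ for Alice and $\phi$ for Bob induce a probability measure $\Pr_{\pi,\phi}$ on infinite plays.

Alice's long-run payoff after a history $h$ of length $m$ is
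\[
V_G(\pi,\phi\mid h)=\liminf_{s\to\infty}\ \frac1s\sum_{n=m+1}^{m+s}\mathrm{E}_{\pi,\phi}\bigl[G(a_n,b_n)\mid h\bigr].
\]
The expectation refers to play continued from $h$, so it is defined even when $h$ has probability zero. We omit $h$ when it is empty.

In the \emph{coordination game}, $G(a,b)$ is $1$ if $a=b$ and $0$ otherwise. The \emph{fixed-action expert} $e$ is the strategy that always plays action $e$. A \emph{learning algorithm} $\mathcal{A}$ is any rule that assigns to a game $G$ and a set $E$ of expert strategies a strategy $\mathcal{A}_{G,E}$ for Alice.

\section{Related Work}\label{sec:related}

Guarantees against adaptive partners typically limit how long the past can matter. Examples are the flexibility condition of \citet{FM}, the bounded memory of \citet{ADT}, and the exponentially decaying memory of \citet{LOYZ}. The latter two papers also prove linear regret bounds for opponents with unrestricted memory, without requiring open-endedness. In single-agent learning, \citet{RH} and \citet{LH} defeat deterministic policies with environments in which a long enough run of one action unlocks a reward. Our partner uses that device as well.

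The closest work is the original proof of \citet{LO}, the only earlier proof of the theorem that we know. Against \emph{passive} learners, which settle on an action, it uses a partner that rewards the least likely limit action after a fixed time. Against \emph{active} learners, which keep switching, it uses a partner that rewards a long run of any action. The required length is recomputed from the history at every switch, conditionally on Alice never settling, with geometrically decreasing error probabilities. Each partner comes with its own convergence lemma and payoff analysis. The two bounds are then balanced over the probability that Alice never settles.

From that proof we take the game, the comparison with a uniformly random partner, and the choice of the least likely limit action. We also keep its geometric error budget, a device familiar from the proof of Egorov's theorem. Our contribution is to see that one partner suffices if only one action is rewarded and the deadlines are fixed before play. This removes the passive/active distinction, the history-dependent predictions, all conditioning on events in the infinite future, and the final optimization.

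\section{Adaptive Regret}\label{sec:regret}

Alice is compared with the best expert, taking into account how Bob would have responded to that expert. Both definitions in this section are due to \citet{LO}.

\begin{definition}
For a finite set $E$ of experts, the \emph{adaptive regret} of $\pi$ against $\phi$ is
\[
\Reg_{G,E}(\pi,\phi)=\max_{e\in E}V_G(e,\phi)-V_G(\pi,\phi).
\]
\end{definition}

\begin{example}\label{ex:guess}
Let $E$ consist of the $N$ fixed-action experts, and let Alice draw her first action uniformly and repeat it forever. She follows the best expert with probability at least $1/N$, and payoffs lie in $[0,1]$. Her regret is therefore at most $(N-1)/N$, whatever the game and the partner.
\end{example}

\subsection{Open-Ended Strategies}

The next condition excludes partners with whom an early mistake has permanent consequences.

\begin{definition}
A strategy $\phi$ is \emph{open-ended} with respect to $E$ in $G$ if, for each $e\in E$, the value $V_G(e,\phi\mid h)$ is the same for all finite histories $h$. We call this value $\mu_e$.
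\end{definition}

\begin{theorem}\label{thm:main}
Let $N\ge2$, let $G$ be the $N\times N$ coordination game, and let $E$ be the set of fixed-action experts. For every strategy $\pi$ and every $\delta>0$, there is a strategy $\phi$, open-ended with respect to $E$ in $G$, such that
\begin{equation}\label{eq:main}
\Reg_{G,E}(\pi,\phi)\ \ge\ \frac{N-1}{N}\left[\frac{N-1}{N}-\delta\right].
\end{equation}
\end{theorem}

If $N\ge3$ and $0<\delta<\frac{N-2}{N}$, both factors in \eqref{eq:main} exceed the positive number $\frac{N-2}{N}-\delta$. Taking $\pi=\mathcal{A}_{G,E}$, we obtain for every learning algorithm $\mathcal{A}$ an open-ended $\phi$ with
\[
\Reg_{G,E}(\mathcal{A}_{G,E},\phi)\ \ge\ \left[\frac{N-2}{N}-\delta\right]^2 .
\]
The main theorem of \citet[Theorem~4.7]{LO} asserts that, in this range of parameters, some $N\times N$ game and finite set of experts admit half of this bound. It therefore follows in full from Theorem~\ref{thm:main}.

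\section{Impossibility Results}\label{sec:results}

Fix $G$, $E$ and $\pi$ as in Theorem~\ref{thm:main}. Let $P$ be the distribution of play when $\pi$ faces the partner who chooses uniformly at random in every stage.

\subsection{Deadline Strategies}\label{sec:deadline}

\begin{definition}
Fix an action $e$ and integer \emph{deadlines} $t_k\ge k$ for $k=1,2,\ldots$. A history $h_n$ is \emph{overdue} if
\[
a_k=a_{k+1}=\cdots=a_n=e\quad\text{for some $k$ with } t_k\le n .
\]
Bob's \emph{deadline strategy} plays $e$ after an overdue history, and plays uniformly at random after any other history. We write $U$ for the event that none of $h_0,h_1,h_2,\ldots$ is overdue.
\end{definition}

\begin{lemma}\label{lem:deadline}
Every deadline strategy $\phi$ is open-ended, and $\Reg_{G,E}(\pi,\phi)\ge\frac{N-1}{N}\,P(U)$.
\end{lemma}

\begin{proof}
Start from any history, say of length $m$. If Alice plays $e$ from then on, all histories of length at least $t_{m+1}$ are overdue, so her long-run payoff is $1$. If she plays a fixed $e'\ne e$, no later history is overdue, so her long-run payoff is $1/N$. Thus $\phi$ is open-ended, with $\mu_e=1$ and $\mu_{e'}=1/N$.

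Let $U_n\supseteq U$ be the event that none of $h_0,\ldots,h_n$ is overdue. Along any length-$n$ history in $U_n$, the strategy $\phi$ randomizes uniformly at every stage, so this history has the same probability under $\Pr_{\pi,\phi}$ as under $P$. After such a history Bob randomizes uniformly again, and misses Alice's action with probability $(N-1)/N$. Hence, for every $n\ge0$,
\[
\mathrm{E}_{\pi,\phi}\bigl[G(a_{n+1},b_{n+1})\bigr]\ \le\ 1-\frac{N-1}{N}\,P(U_n)\ \le\ 1-\frac{N-1}{N}\,P(U).
\]
The same bound then holds for $V_G(\pi,\phi)$, whereas $V_G(e,\phi)=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $C_e$ be the event that Alice plays $e$ in all but finitely many stages. The events $C_1,\ldots,C_N$ are disjoint, so we can choose $e$ with $P(C_e)\le1/N$.

Let $T_k$ be the first stage $n\ge k$ with $a_n\ne e$, or $\infty$ if there is none. As $t\to\infty$, the events $\{t<T_k<\infty\}$ decrease to the empty set. We can therefore choose $t_k\ge k$ with
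\[
P(t_k<T_k<\infty)\le\delta\,2^{-k}.
\]
If some history is overdue, then $T_k>t_k$ for some $k$. Outside $C_e$, every $T_k$ is finite. Hence
\begin{equation}\label{eq:union}
1-P(U)\ \le\ P(C_e)+\sum_{k\ge1}P(t_k<T_k<\infty)\ \le\ \frac1N+\delta ,
\end{equation}
and Lemma~\ref{lem:deadline} gives \eqref{eq:main}. \qed

\subsection{Open-Ended Regret}

\citet{LO} also consider \emph{open-ended regret}, in which the benchmark $V_G(e,\phi)$ is replaced by $\inf_h V_G(e,\phi\mid h)$. The two benchmarks agree for an open-ended partner, so \eqref{eq:main} holds for this notion too.

\subsection{The Optimal Constant}

A change of game gives the best possible bound for fixed-action experts. Let $G'(a,b)$ be $1$ if $b=1$ and $0$ otherwise. Let Bob play $1$ after overdue histories and $2$ after all others, and, in this subsection only, let $P$ be the distribution of play against the partner who always plays $2$.

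The choice of $e$ and the $t_k$ in Section~\ref{sec:proof} works for any probability measure on plays, so \eqref{eq:union} still holds. The proof of Lemma~\ref{lem:deadline} now gives $\mu_e=1$, $\mu_{e'}=0$ for $e'\ne e$, and $\Pr_{\pi,\phi}(U_n)=P(U_n)$. On $U_n$, Alice earns $0$ in stage $n+1$. Therefore
\[
\Reg_{G',E}(\pi,\phi)\ \ge\ P(U)\ \ge\ \frac{N-1}{N}-\delta .
\]
By Example~\ref{ex:guess}, no $N\times N$ game allows a constant larger than $(N-1)/N$ for these experts.

\subsection{Computability}

We return to the coordination game. \citet[Section~5.5]{LO} ask whether a computable learner can avoid adaptive regret against all computable open-ended partners. Call a strategy \emph{computable} if an algorithm, given a history, approximates its action probabilities to any requested precision. This covers probabilistic Turing machines that halt almost surely on every history. A deadline strategy is computable whenever $k\mapsto t_k$ is, because only indices $k\le n$ can make $h_n$ overdue.

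\begin{proposition}
For every computable $\pi$ there is a computable open-ended $\phi$ with $\Reg_{G,E}(\pi,\phi)>0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:deadline}, it suffices to find an action $e$ and computable deadlines with $P(U)>0$.

If $P(C_1)>0$, then for some $m$ the event that $a_n=1$ for all $n\ge m$ has positive probability. Take $e=2$ and $t_k=\max\{k,m\}$. An overdue history $h_n$ has $n\ge m$ and $a_n=2$, so this event is contained in $U$.

If $P(C_1)=0$, take $e=1$. Then $P(T_k>t)\to0$ as $t\to\infty$. This probability is a finite sum over histories of length $t$, so we can compute a rational $q_{k,t}$ within $2^{-t}$ of it. Let $t_k$ be the first $t\ge k$ with $q_{k,t}+2^{-t}\le2^{-k-1}$. The search terminates, and $1-P(U)\le\sum_k P(T_k>t_k)\le1/2$.
\end{proof}

The answer to the question is thus negative. Here the size of the regret depends on $\pi$, and we do not claim the uniform bound \eqref{eq:main} for computable partners.

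\section{Conclusion}

The impossibility of learning to cooperate with open-ended partners rests on two facts. There is always an action on which the learner is unlikely to settle, and her finite runs of that action can, with high probability, all be outlasted by deadlines fixed in advance. Open-endedness allows those deadlines to be arbitrarily late. Any assumption on partners that supports a no-regret guarantee in the coordination game must therefore exclude some deadline strategies.

\end{document}
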